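\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\bar{\mathbb{E}}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Nb}{\bar N}
\newcommand{\dw}{\Pi^{\mathrm{dw}}}
\newcommand{\cp}{\Pi^{\mathrm{cp}}}

\title{Pseudo Bayesian One-way ANOVA from Marginal Weights:\\ A Sharp Consistency Threshold and\\ Root-$m$ Inference for Small Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the one-way analysis of variance (ANOVA) model from a two-stage informative sample when joint inclusion probabilities are unavailable. Savitsky, Williams and Srivastava argued that a double-weighted pseudo posterior is consistent for bounded clusters if the weighted residuals are balanced. We find its limit, which changes abruptly when the cluster size crosses an explicit multiple of the logarithm of the number of clusters. Below the threshold the random effects variance collapses to zero, even for balanced designs. Above it, consistency holds if and only if the weighted cluster means of the residuals vanish in mean square. We also construct a pseudo posterior from within-cluster cross products. Up to a regression approximation error, it contracts at the minimax rate $m^{-1/2}+\eta^2$, where $m$ is the number of sampled clusters and $\eta$ measures design information hidden from the analyst. If the second stage is driven by a size variable that is balanced, recorded, or recoverable from the weights, then $\eta=0$, and mild regularity conditions give calibrated root-$m$ inference. Two units per cluster suffice, the sampling fractions may vanish, and joint inclusion probabilities may be zero.
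\end{abstract}

\section{Introduction}

Survey-weighted pseudo posteriors offer a simple route to Bayesian inference from an informative sample. Each likelihood contribution is raised to the power of its marginal sampling weight, and for single-level models the result is consistent under mild conditions \citep{ST16}. Variance components are harder. They describe how pairs of units vary together, whereas marginal weights correct the distribution of one unit at a time.

Consider a survey that selects schools and then a few students in each school. The analyst wants to split the variance of test scores into a school part and a student part. A larger survey has more schools, but the number of students per school stays small. Students may be drawn systematically, so that many pairs can never be selected together. The data file carries one weight per student.

\citet{SWS20}, henceforth SWS, address this problem by weighting both the unit likelihoods and the random effects densities. Their main theorem gives two moments of each full conditional distribution. From it they infer consistency when clusters are bounded in size, the cluster sampling fraction stays away from zero, and the weighted within-cluster residuals have mean zero. This last condition, called balance, is still cited in support of weighted multilevel inference \citep{LWS26}.

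We improve on that theorem in two ways. Theorem~\ref{thm:main} gives a new pseudo posterior whose joint distribution contracts at an explicit and optimal rate, with calibrated credible intervals. It drops all three conditions above and needs no pairwise weights. In their place, the rate involves a quantity $\eta$ that is zero for many informative designs and that no estimator can avoid in general. Theorem~\ref{thm:dw} finds the limit of the double-weighted pseudo posterior itself. Away from one critical value it gives a necessary and sufficient condition for consistency. In particular, the consistency inferred by SWS does not hold under their assumptions, so a change of estimator is needed for small clusters.

We first describe the model and the existing approaches.

\section{Mixed Effects Estimation from Marginal Weights}

The population has $M$ clusters. Cluster $h$ has $N_h$ units with responses
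\begin{equation}\label{eq:model}
y_{\ell h}=\mu_0+a_h+\epsilon_{\ell h},\qquad a_h\sim\mathcal N(0,v_0),\qquad \epsilon_{\ell h}\sim\mathcal N(0,s_0),
\end{equation}
where all the $a_h$ and $\epsilon_{\ell h}$ are independent and $v_0,s_0>0$. The parameter is $\theta=(\mu,v,s)$, written $(\mu,\tau_a^{-1},\tau_\epsilon^{-1})$ in SWS. Its prior density is
\[
\varpi(\theta)\propto v^{-\alpha_1-1}e^{-\beta_1/v}\,s^{-\alpha_2-1}e^{-\beta_2/s}\,\mathbf 1\{v>0,\ s>0\},
\]
with fixed positive hyperparameters.

Let $\mathcal U_h$ be the $\sigma$-field of all population values in cluster $h$, including $a_h$, the errors and any design variables. Let $\delta_h$ indicate selection of the cluster, and put $S_c=\{h:\delta_h=1\}$. Let $S_h$, of size $n_h$, be the set of units taken if the cluster is selected. The weights are
\[
w_h=1/\Pr(\delta_h=1\mid\mathcal U_h),\qquad w_{\ell|h}=1/\Pr(\ell\in S_h\mid\mathcal U_h),\qquad w_{\ell h}=w_hw_{\ell|h}.
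\]
The double-weighted pseudo posterior of \citet{SW22} and SWS is
\begin{equation}\label{eq:dw}
\dw(d\theta)\propto\varpi(\theta)\,d\theta\prod_{k\in S_c}\int\mathcal N(a\mid0,v)^{w_k}\prod_{j\in S_k}\mathcal N(y_{jk}\mid\mu+a,s)^{w_{jk}}\,da .
\end{equation}
This is also the marginal law of $\theta$ when the random effects are co-sampled.

The stagewise pseudo likelihoods of \citet{P98} and \citet{RS06} generally need growing within-cluster samples, and rescaling the weights does not remove their bias under informative sampling \citep{KG03}. Three kinds of method allow bounded samples. Pairwise likelihoods \citep{RVH13,YRL16,LH23} need positive joint inclusion probabilities, which must be known or approximated. The EM method of \citet{Sl20a} needs a non-informative second stage. Sample-likelihood methods \citep{PMS06,LS23} need a parametric model for selection.

Some restriction is necessary, since \citet{Sl20b} showed that marginal weights need not identify the variance components. \citet{LWS26} report a later result of Slud of the same kind for small clusters. \citet{Sl20a} also gave conditions under which the maximizer of the likelihood in \eqref{eq:dw} is inconsistent. That is the closest precursor of Theorem~\ref{thm:dw}. We know of no earlier derivation of the limit of $\dw$ or of its threshold.

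Our estimator regresses the response on one recorded variable, such as the weight. This idea is used for small area means by \citet{VRH15}, and in nonparametric form by \citet{SH20}. We combine it with cross-fitting \citep{C18} and with the use of an estimator's normal approximation as a likelihood \citep{WKY18}. Our contribution is the identity in Proposition~\ref{prop:key} and the resulting inference on variance components, which is valid whatever algorithm draws the second-stage sample.

\section{Consistency of the Pseudo Posteriors}

\subsection{Preliminaries}

Write $\Nb=M^{-1}\sum_hN_h$ and $m=\E|S_c|$. Limits are taken as $M\to\infty$ and $m\to\infty$. The cluster sizes and the design may change with $M$, while $\theta_0$ is fixed. Expectations are over both the population and the sample. A pseudo posterior \emph{concentrates} at a point if its expected mass outside each neighborhood of that point tends to zero. The letters $c$ and $C$ denote positive constants that do not depend on $M$.

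Within cluster $h$ we often drop the cluster index, and we put
\[
p_j=w_{j|h}/\Nb,\qquad P_h=\sum_{j\in S_h}p_j,\qquad \bar\epsilon_h=P_h^{-1}\sum_{j\in S_h}p_j\epsilon_{j},\qquad \bar y_h=\mu_0+a_h+\bar\epsilon_h .
\]
For cluster-level variables $X_h$, define
\[
\A X=\frac1M\sum_{k\in S_c}w_kX_k,\qquad \Eb X=\frac1M\sum_{h=1}^M\E X_h .
\]

\subsection{Specification of the cross-product pseudo posterior}

Let $x_{\ell h}$ be a real $\mathcal U_h$-measurable variable that is recorded for sampled units. It may be a weight, a size measure, a stratum label or a constant. The construction has three steps.

First we estimate the regression of $y$ on $x$. Put $L=\log m$ and $J=\lceil m^{1/3}\rceil$. Let $\mathcal G$ consist of the functions from $\mathbb R$ to $[-L,L]$ that are constant on each cell of some partition into at most $J$ intervals. Let $\tilde y$ be $y$ clipped to $[-L,L]$. Split the clusters into two folds by the parity of $h$. Let $\hat g_h$ minimize $\sum w_{jk}\{\tilde y_{jk}-f(x_{jk})\}^2$ over $f\in\mathcal G$, where the sum runs over sampled units in the fold not containing $h$.

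Next we form cross products of residuals,
\[
U_h(f)=\sum_{j,l\in S_h,\ j\ne l}c_{jl}\{y_j-f(x_j)\}\{y_l-f(x_l)\}.
\]
Here $c_{jl}=P_h/2$ if $n_h=2$. If $n_h\ge3$, we take
\begin{equation}\label{eq:c}
c_{jl}=\frac{p_j+p_l}{n_h-2}-\frac{P_h}{(n_h-1)(n_h-2)},\qquad\text{so that}\qquad\sum_{l\ne j}c_{jl}=p_j .
\end{equation}
Thus the pair weights have the sampling weights as their margins. The same algebraic form occurs in the $U$-centering of \citet{SR14}.

Finally, let $\hat\mu=\A(P\bar y)/\A P$ be the weighted sample mean, and put
\[
T_h(\mu,f)=\Big(\sum_{j\in S_h}p_jy_j,\ \ U_h(f),\ \ \sum_{j\in S_h}p_j(y_j-\mu)^2-U_h(f)\Big)^{\!\top}.
\]
With $\hat T_h=T_h(\hat\mu,\hat g_h)$, define
\[
\hat\theta=\frac{\A\hat T}{\A P},\qquad \hat\psi_h=\hat T_h-P_h\hat\theta,\qquad \hat V=\frac{\sum_{k\in S_c}w_k^2\hat\psi_k\hat\psi_k^\top}{(\sum_{k\in S_c}w_kP_k)^2}.
\]
The \emph{cross-product pseudo posterior} is
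\begin{equation}\label{eq:cp}
\cp(d\theta)\propto\varpi(\theta)\,\mathcal N(d\theta\mid\hat\theta,\hat V),
\end{equation}
defined arbitrarily if the sample is empty or the normalizing constant is zero. Both $w_kT_k$ and $w_kP_k$ are linear in the $w_{jk}$. The weights therefore enter only through the final weights $w_{jk}$, up to a common factor.

\subsection{Assumptions}

\begin{description}
\item[(D1)] (Sampling design) The triples $(\mathcal U_h,\delta_h,S_h)$ are independent across clusters. Given $\mathcal U_h$, $\delta_h$ and $S_h$ are independent.
\item[(D2)] (Bounds) There are a constant $K$ and a sequence $n=n(M)\ge1$ such that, almost surely,
\[
w_h\le KM/m,\qquad K^{-1}\le nw_{\ell|h}/\Nb\le K,\qquad K^{-1}\le n_h/n\le K .
\]
\item[(D3)] (Recorded variable) The pair $(x_{\ell h},\epsilon_{\ell h})$ is independent of $a_h$ and has the same law for all units. This law may depend on $M$. For each $h$, either $n_h\ge3$ almost surely, or $n_h\ge2$ almost surely and $a_h$ is independent of $(S_h,\{w_{\ell|h},x_{\ell h},\epsilon_{\ell h}\}_\ell)$.
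\end{description}
Assumption (D1) is the independence condition (C4)(i) of SWS. For nonempty second-stage samples, (D2) is weaker than their (C5), because it allows $m/M\to0$ and $\Nb\to\infty$. We do not assume their balance condition (C4)(ii). Assumption (D3) is used only for $\cp$, and it always holds when $x$ is constant and $n_h\ge3$.

Under (D3), put $g(x)=\E(y\mid x)$. Let $\|\cdot\|_r$ be the $L_r$ norm under the population law of $x$. The \emph{approximation error} is
\[
\omega=\inf_{f\in\mathcal G}\|f-g\|_2^2 .
\]
Call $\mathcal F_h\subset\mathcal U_h$ a \emph{frame} if it has two properties. The $x_{\ell h}$ and the conditional law of $S_h$ given $\mathcal U_h$ are $\mathcal F_h$-measurable, and the errors $\epsilon_{\ell h}$ are conditionally uncorrelated given $\mathcal F_h$. For any choice of frames, the \emph{defect} is
\begin{equation}\label{eq:eta}
\eta^2=\max_{\ell,h}\E\zeta_{\ell h}^2,\qquad \zeta_{\ell h}=\E(\epsilon_{\ell h}\mid\mathcal F_h)-\E(\epsilon_{\ell h}\mid x_{\ell h}).
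\end{equation}
It measures how much better the designer can predict a residual than the analyst can. Since $\mathcal U_h$ is itself a frame, every design has a defect. Section~\ref{sec:size} evaluates $\eta$ and $\omega$ for common designs.

\subsection{Weighted Sum of Squared Random Effects}

If the random effects were observed, $v_0$ would be estimated by a weighted average of the $a_k^2$. The cross product $U_h$ is an observable substitute for $P_ha_h^2$. Its bias is of second order in both the hidden design information and the regression error.

\begin{proposition}\label{prop:key}
Under (D1)--(D3), for every $h$ and every fixed square integrable $f$,
\[
\big|\E U_h(f)-v_0\E P_h\big|\le C\big(\eta^2+\|f-g\|_2^2\big).
\]
\end{proposition}

All proofs are in the appendices.

\subsection{Main Results for $\theta$}

Put $\psi_h=T_h(\mu_0,g)-P_h\theta_0$ and $\Sigma_M=(m/M)\Eb(w\psi\psi^\top)$.

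\begin{theorem}\label{thm:main}
Assume (D1)--(D3), and suppose that $r_M=m^{-1/2}+\eta^2+\omega\to0$.
\begin{enumerate}
\item For every $C_M\to\infty$, we have $\E\,\cp(|\theta-\theta_0|>C_Mr_M)\to0$.
\item The total variation distance between $\cp$ and $\mathcal N(\hat\theta,\hat V)$ tends to zero in probability.
\item Suppose also that $\eta^2+\omega=o(m^{-1/2})$ and that the eigenvalues of $\Sigma_M$ stay away from zero. Then $m\hat V-\Sigma_M\to0$ in probability, and
\[
\hat V^{-1/2}(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,I_3).
\]
Equal-tailed credible intervals for $\mu$, $v$ and $s$ have asymptotically nominal coverage.
\end{enumerate}
\end{theorem}

The theorem concerns the joint distribution that the analyst computes, with no unobserved quantity held at its true value. It requires no growth of $n_h$ or $N_h$. It places no lower bound on joint inclusion probabilities.

\subsection{Integrated Likelihood and the Limit of Double Weighting}

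We now turn to \eqref{eq:dw}. Suppose that
\begin{equation}\label{eq:limits}
\begin{gathered}
m/M\to f_c,\qquad \Nb/\log M\to\lambda\in[0,\infty],\\
\Eb\bar\epsilon\to b,\qquad \Eb(P\bar\epsilon^{\,2})\to\Delta,\qquad \Eb(a+\bar\epsilon-b)^2\to v_* .
\end{gathered}
\end{equation}
Under (D2) these limits always exist along subsequences. Balance gives $b=0$. The difference $s_0-\Delta$ is the limit of $\Eb\sum_jp_j(\epsilon_j-\bar\epsilon)^2$. Hence $\Delta<s_0$ says only that the sample retains some variation within clusters.

\begin{theorem}\label{thm:dw}
Assume (D1), (D2) and \eqref{eq:limits}, with $f_c<1$ and $\Delta<s_0$. Put
\[
\lambda_c=\frac{1-f_c}{\log\{(v_0+s_0)/(s_0-\Delta)\}} .
\]
\begin{enumerate}
\item If $\lambda<\lambda_c$, then $\dw$ concentrates at $(\mu_0,\,0,\,v_0+s_0)$. Moreover, the law of $Mv$ concentrates at $2\beta_1/(1-f_c)$.
\item If $\lambda>\lambda_c$, then $\dw$ concentrates at $(\mu_0+b,\,v_*,\,s_0-\Delta)$.
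\item For $\lambda\ne\lambda_c$, $\dw$ concentrates at $\theta_0$ if and only if
\[
\Delta=0\qquad\text{and}\qquad\lambda>\frac{1-f_c}{\log(1+v_0/s_0)} .
\]
\end{enumerate}
\end{theorem}

The threshold has a simple source. Integrating out $a_k$ cancels only one of the $w_k$ factors $v^{-1/2}$ in \eqref{eq:dw}. The remaining factors form a pole at $v=0$, like the one that affects joint modes in hierarchical models \citep{OH76}. The prior cuts off the pole at $v\asymp1/M$. Moving there raises twice the log likelihood by about $(1-f_c)\log M$ per population cluster. The loss of fit lowers it by about $\Nb\log\{(v_0+s_0)/(s_0-\Delta)\}$.

The assumptions of SWS bound $N_h$, so $\lambda=0$. If also $n_h\ge2$, then $\Delta<s_0$, because $\sum_jp_j(\epsilon_j-\bar\epsilon)^2\ge c\min_{\ell\ne\ell'}(\epsilon_\ell-\epsilon_{\ell'})^2$. Part 1 therefore applies to every such design with $f_c<1$. For example, select each cluster with probability $1/2$ and take a simple random sample of two of its four units. This design satisfies (C4) and (C5), yet the pseudo posterior of $v$ collapses to zero. The argument of SWS replaces the co-sampled random effects by the true ones on the ground that their weighted means agree in the limit. The full conditionals of the variances, however, depend on sums of squares.

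Above the threshold, $b=0$ is exactly the condition for consistency of the intercept. The simulations of SWS have $\Nb/\log M>3.6$ and $\lambda_c<2.8$, so they lie on this side.

In practice the weights are often normalized to sum to the sample sizes. In the equal-size case this removes the pole, but balance is still not enough.

\begin{proposition}\label{prop:norm}
Assume (D1) and (D2), with $P_h=1$, $n_h=n\ge2$ fixed, and $\Eb\bar\epsilon^{\,2}\to\Delta$. In \eqref{eq:dw}, rescale the $w_k$ to sum to $|S_c|$ and the $w_{jk}$ to sum to $n|S_c|$. Put $s^\circ=n(s_0-\Delta)/(n-1)$. If $0<s^\circ<v_0+s_0$, the resulting pseudo posterior concentrates at $(\mu_0,\,v_0+s_0-s^\circ,\,s^\circ)$. This point is $\theta_0$ if and only if $\Delta=s_0/n$.
\end{proposition}

For example, let $N_h=4$ and $v_0>s_0$. Draw one unit from the two with the smaller residuals and one from the two with the larger. This stratified design is balanced by symmetry. Here $s^\circ$ is half the expected squared difference of the sampled residuals. The four possible pairs have a larger average squared difference than the two excluded pairs, so $s_0<s^\circ\le2s_0$.

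\section{Design Study 1: Selection Driven by a Size Variable}\label{sec:size}

Call the second stage \emph{size-driven} if the following holds. The units carry real variables $z_{\ell h}$. The pairs $(z_{\ell h},\epsilon_{\ell h})$ are independent draws from a fixed law and are independent of the random effects. We have $n_h\ge2$, and the conditional law of $S_h$ given $\mathcal U_h$ is an arbitrary function of $\{z_{\ell h}\}_\ell$. If $n_h\ge3$, it may also depend on $a_h$.

The size may depend on the residual in any way, and may be a function of it. The selection algorithm need not be known. It may be stratified sampling, rejective sampling, or systematic sampling with probability proportional to size (pps) from a list sorted by size. Put $\gamma(z)=\E(\epsilon\mid z)$.

\begin{corollary}\label{cor:size}
Assume (D1), (D2) and a size-driven second stage. In each case below, (D3) holds.
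\begin{enumerate}
\item (Balanced size.) If $\gamma=0$, take $x$ constant. Then $\eta=0$, and $\omega=0$ for large $m$.
\item (Recorded or recoverable size.) Let $x$ be a strictly monotone function of $z$, the same for all units. Then $\eta=0$ and $\omega\to0$, so $\cp$ is consistent for every $\gamma$. If $\gamma$ has finitely many monotone pieces, then $\omega=O(m^{-2/3}\log^2m)$.
\item (Fixed-size pps, weights only.) Let $N_h=\Nb$ and $1/w_{\ell|h}=nz_{\ell h}/\sum_{\ell'}z_{\ell'h}$, with $z$ bounded away from $0$ and $\infty$. Take $x_{\ell h}=\Nb/(nw_{\ell|h})$. If $\Nb\to\infty$, however slowly, then $\cp$ is consistent for every $\gamma$. If $\gamma$ is Lipschitz, then $\eta^2+\omega=O(\Nb^{-1}+m^{-2/3})$.
\end{enumerate}
\end{corollary}

In case 1, and in case 2 with piecewise monotone $\gamma$, we have $\eta^2+\omega=o(m^{-1/2})$. Theorem~\ref{thm:main} then gives root-$m$ inference even when both $n_h$ and $N_h$ are bounded. In case 3 with Lipschitz $\gamma$, the same conclusion holds for bounded $n$ when $\sqrt m=o(\Nb)$.

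Case 1 contains every size that is an even function of the residual. It includes the second stage of the first simulation study of SWS, once the sizes are capped to respect the weight bounds.

Case 2 allows arbitrarily unbalanced designs, and it often needs nothing beyond the weights. In classical two-stage pps sampling, $1/w_h=c\sum_\ell z_{\ell h}$ and $1/w_{\ell|h}=nz_{\ell h}/\sum_{\ell'}z_{\ell'h}$. Then $w_{\ell h}=1/(cnz_{\ell h})$, and the final weight serves as $x$. In systematic pps sampling with a common interval, $1/w_{\ell|h}=cz_{\ell h}$. The conditional weight then serves as $x$, whatever the first stage.

\section{Design Study 2: The Defect Cannot Be Avoided}

The next result is a quantitative statement in the spirit of the nonidentifiability examples of \citet{Sl20b}.

\begin{proposition}\label{prop:lower}
Fix $n\ge2$ and $v_0,s_0>0$. There is $c>0$ with the following property. Let $1\le m\le M$ and $0\le\eta_0^2\le s_0/2$, and let $\Nb$ be a sufficiently large multiple of $n$. For every estimator $\tilde v$ based on the labels, responses and marginal weights of the sampled units,
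\[
\Pr\big\{|\tilde v-v|\ge c(m^{-1/2}+\eta_0^2)\big\}\ge1/4
\]
for some $(v,s)\in[v_0,v_0+s_0]\times[s_0/2,s_0]$ and some design satisfying (D1)--(D3) with $K=1$, $x$ constant, $\omega=0$ and $\eta^2\le\eta_0^2$.
\end{proposition}

Thus the rate of Theorem~\ref{thm:main} is minimax over designs with a given bound on the defect, $\omega=O(m^{-1/2})$, and unrestricted cluster size. The designs in the proof have equal weights and are balanced. No estimator can therefore be uniformly consistent over balanced designs.

\section{Discussion}

For the double-weighted pseudo posterior, residual balance governs only the intercept. Consistency for the variances requires the weighted residual means to vanish in mean square, and it requires clusters of at least logarithmic size. Cross products avoid both requirements. Their accuracy depends on how much of the design's information about the residuals reaches the analyst. For size-driven designs, one number per sampled unit is enough, and that number is often the weight.

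Like SWS, we assume independent selection of clusters and bounded relative weights. We have not treated the critical value $\lambda=\lambda_c$. For fixed-size pps sampling from bounded clusters, with an unbalanced size that cannot be recovered, we do not prove consistency. We have not assessed finite-sample performance by simulation.

\appendix

\section{Proof of Proposition \ref{prop:key}}

We first record three facts used in all the proofs. By (D2), $K^{-2}\le P_h\le K^2$. For $\mathcal U_h$-measurable $\phi_\ell$ and fixed $r\ge1$, the definition of the weights and Jensen's inequality give
\begin{equation}\label{eq:ht}
\E\sum_{j\in S_h}p_j\phi_j=\frac1{\Nb}\sum_{\ell=1}^{N_h}\E\phi_\ell,\qquad
\E\Big(\sum_{j\in S_h}p_j|\phi_j|\Big)^r\le C\max_\ell\E|\phi_\ell|^r .
\end{equation}
Here we used $N_h/\Nb=\E P_h\in[K^{-2},K^2]$. If $X_h$ is a function of $(\mathcal U_h,S_h)$, then (D1) and (D2) give
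\begin{equation}\label{eq:lln}
\E\,\A X=\Eb X,\qquad \operatorname{Var}(\A X)\le M^{-2}\sum_h\E(w_hX_h^2)\le\frac Km\,\Eb X^2 .
\end{equation}
Finally, (D2) gives $|c_{jl}|\le Cn^{-2}$ and $p_j\ge1/(Kn)$, so
\begin{equation}\label{eq:cbound}
|c_{jl}|\le Cp_jp_l .
\end{equation}

Now put $d=g-f$ and $\phi_\ell=\epsilon_\ell-\E(\epsilon_\ell\mid x_\ell)+d(x_\ell)$. Then $y_\ell-f(x_\ell)=a_h+\phi_\ell$. The $c_{jl}$ are symmetric and sum to $P_h$, so
\[
U_h(f)=P_ha_h^2+2a_h\sum_{j\ne l}c_{jl}\phi_j+\sum_{j\ne l}c_{jl}\phi_j\phi_l .
\]
The first term has mean $v_0\E P_h$ by \eqref{eq:ht}.

If $n_h\ge3$, the second term equals $2a_h\sum_jp_j\phi_j$ by \eqref{eq:c}. Its mean is $2\Nb^{-1}\sum_\ell\E(a_h\phi_\ell)=0$, since each $\phi_\ell$ is independent of $a_h$. Under the other alternative in (D3), $a_h$ is independent of $\sum_{j\ne l}c_{jl}\phi_j$, and the mean is again zero.

For the third term, condition on $(\mathcal F_h,S_h)$. This fixes the $c_{jl}$. Given $\mathcal F_h$, the set $S_h$ is independent of the errors, and the errors are uncorrelated. Hence, for $j\ne l$,
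\[
\E(\phi_j\phi_l\mid\mathcal F_h,S_h)=\{\zeta_j+d(x_j)\}\{\zeta_l+d(x_l)\}.
\]
By \eqref{eq:cbound} and \eqref{eq:ht}, the mean of the third term is bounded in absolute value by
\[
C\,\E\Big(\sum_jp_j|\zeta_j+d(x_j)|\Big)^2\le C(\eta^2+\|d\|_2^2).
\]
This proves the proposition. \qed

\section{Proof of Theorem \ref{thm:main}}

Put $\tau=\omega+m^{-2/3}L^3$. Then $\tau=O(r_M)$.

\subsection{The regression step}

\begin{lemma}\label{lem:reg}
The estimate $\hat g$ from either fold satisfies $\|\hat g-g\|_2^2=O_p(\tau)$ and $\|\hat g-g\|_4^4=O_p(L^2\tau)$.
\end{lemma}

\begin{proof}
We apply a standard bracketing argument at the level of clusters. Put $\tilde g(x)=\E(\tilde y\mid x)$. The Gaussian tail of $y$ gives
\begin{equation}\label{eq:clip}
\|g-\tilde g\|_4\le\{\E(y-\tilde y)^4\}^{1/4}=O(1/m).
\end{equation}
All sums over $h$ below run over the training fold. Put $u_h=(m/M)\delta_hw_h\le K$ and
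\[
Z_h(f)=u_h\sum_{j\in S_h}p_j\big[\{\tilde y_j-f(x_j)\}^2-\{\tilde y_j-\tilde g(x_j)\}^2\big].
\]
The estimate minimizes $\sum_hZ_h(f)$ over $\mathcal G$. Let $m'=(m/M)\sum_hN_h/\Nb$, which is of order $m$. If $|f|\le L$, the term in square brackets is at most $4L|f-\tilde g|(x_j)$ in absolute value. Thus \eqref{eq:ht} gives
\begin{equation}\label{eq:Z}
\sum_h\E Z_h(f)=m'\|f-\tilde g\|_2^2,\quad |Z_h(f)|\le CL^2,\quad \sum_h\E Z_h(f)^2\le CL^2m\|f-\tilde g\|_2^2 .
\end{equation}

Partition $\mathbb R$ into $O(m^2)$ intervals, each of which is a single point or has probability at most $m^{-2}$. A function in $\mathcal G$ is nonconstant on at most $J$ of these cells. Bracket it by $\pm L$ on those cells. On the others, round it down and up to a grid of mesh at most $1/m$ in $[-L,L]$. For large $m$ this covers $\mathcal G$ by $\exp(CJL)$ brackets $[f_-,f_+]$ with $\|f_+-f_-\|_1\le2/m$. It follows that $\|f_+-f_-\|_2^2\le4L/m$.

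For every $f$ in a bracket,
\[
Z_h(f)\ge Z_h^-:=Z_h(f_-)-4Lu_h\sum_jp_j(f_+-f_-)(x_j).
\]
The $Z_h^-$ are independent and bounded by $CL^2$. Their means sum to at least $m'\|f_--\tilde g\|_2^2-CL$. Their second moments sum to at most $CL^2(m\|f_--\tilde g\|_2^2+L)$. By Bernstein's inequality, for $t\ge1$, with probability at least $1-e^{-t}$,
\[
\sum_hZ_h^-\ge\tfrac12m'\|f_--\tilde g\|_2^2-CL^2t .
\]
Take $t$ to be a large multiple of $JL$ and apply a union bound. With probability tending to one,
\[
\sum_hZ_h(f)\ge\tfrac14m'\|f-\tilde g\|_2^2-CJL^3\qquad\text{for all }f\in\mathcal G .
\]
Choose a nonrandom $f^*\in\mathcal G$ with $\|f^*-g\|_2^2\le\omega+1/m$. By \eqref{eq:clip}, \eqref{eq:Z} and Chebyshev's inequality, $\sum_hZ_h(f^*)=O_p(m\tau)$. Since $\sum_hZ_h(\hat g)\le\sum_hZ_h(f^*)$, we obtain $\|\hat g-\tilde g\|_2^2=O_p(\tau)$. Both claims now follow from $|\hat g-\tilde g|\le2L$ and \eqref{eq:clip}.
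\end{proof}

\subsection{Expansion of the center}

Put $D_h=U_h(\hat g_h)-U_h(g)$. Fix a fold and condition on the other, so that $d=g-\hat g_h$ is a fixed function. Proposition~\ref{prop:key} bounds the conditional mean of $D_h$ in absolute value by $C(\eta^2+\|d\|_2^2)$. By \eqref{eq:cbound},
\[
|D_h|\le C\sum_jp_j|d(x_j)|\cdot\sum_jp_j\{|y_j-g(x_j)|+|d(x_j)|\}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:ht}, its conditional second moment is at most $C(\|d\|_4^2+\|d\|_4^4)$. Apply \eqref{eq:lln} conditionally within each fold, and then use Lemma~\ref{lem:reg}. This gives
\begin{align}
\A D&=O_p\big\{\eta^2+\tau+m^{-1/2}(L^{1/2}\tau^{1/4}+L\tau^{1/2})\big\}=O_p(\eta^2+\tau),\label{eq:D1}\\
\A D^2&=O_p(L\tau^{1/2}+L^2\tau).\label{eq:D2}
\end{align}
The last step in \eqref{eq:D1} uses $\tau\ge m^{-2/3}L^3$.

By \eqref{eq:ht} and \eqref{eq:lln}, both $\A P-1$ and $\hat\mu-\mu_0$ are $O_p(m^{-1/2})$. Also,
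\[
\A\sum_jp_j(y_j-\hat\mu)^2=\A\sum_jp_j(y_j-\mu_0)^2-(\A P)(\hat\mu-\mu_0)^2 .
\]
Together with \eqref{eq:D1}, this yields
\begin{equation}\label{eq:lin}
(\A P)(\hat\theta-\theta_0)=\A\psi+O_p(\eta^2+\tau).
\end{equation}
By \eqref{eq:ht} and Proposition~\ref{prop:key}, $|\E\psi_h|\le C\eta^2$. By \eqref{eq:ht} and \eqref{eq:cbound}, $\E|\psi_h|^4\le C$. Hence $\hat\theta-\theta_0=O_p(r_M)$.

\subsection{Contraction and normal approximation}

Put $\xi_h=\sqrt m\,M^{-1}\delta_hw_h\psi_h$, and define $\hat\xi_h$ in the same way from $\hat\psi_h$. Then $m\hat V=(\A P)^{-2}\sum_h\hat\xi_h\hat\xi_h^\top$. From (D1) and (D2),
\begin{equation}\label{eq:xi}
\sum_h\E\xi_h\xi_h^\top=\Sigma_M=O(1),\qquad \sum_h\E|\xi_h|^4=O(1/m),\qquad \sum_h|\E\xi_h|\le C\sqrt m\,\eta^2 .
\end{equation}
In particular, $\sum_h\xi_h\xi_h^\top-\Sigma_M\to0$ in probability. When $|\hat\theta-\theta_0|\le1$, we have
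\[
|\hat\psi_h-\psi_h|\le C|D_h|+C|\hat\theta-\theta_0|\Big(1+\sum_jp_j|y_j|\Big).
\]
So \eqref{eq:D2} gives
\begin{equation}\label{eq:xihat}
\sum_h|\hat\xi_h-\xi_h|^2\le K\A|\hat\psi-\psi|^2=O_p(r_M^2+L\tau^{1/2}+L^2\tau).
\end{equation}
Since $L^2/m\le\tau$, it follows that $\operatorname{tr}\hat V=O_p\{(1+L^2\tau)/m\}=O_p(r_M^2)$.

By Markov's inequality, $\mathcal N(\hat\theta,\hat V)$ gives mass $o_p(1)$ to $\{|\theta-\theta_0|>C_Mr_M\}$. The function $\varpi$ is bounded on $\mathbb R^3$, and it is continuous and positive at $\theta_0$. Therefore $\int|\varpi-\varpi(\theta_0)|\,d\mathcal N(\hat\theta,\hat V)\to0$ in probability. By \eqref{eq:cp}, this proves part 2. Part 1 follows by bounded convergence.

\subsection{Coverage}

Under the conditions of part 3, $\eta^2+\tau=o(m^{-1/2})$. The right side of \eqref{eq:xihat} is then $o_p(1)$, so $m\hat V-\Sigma_M\to0$ in probability. By \eqref{eq:lin}, $\sqrt m(\hat\theta-\theta_0)=\sum_h\xi_h+o_p(1)$. By \eqref{eq:xi} and Lyapunov's theorem, $\Sigma_M^{-1/2}\sum_h\xi_h\Rightarrow\mathcal N(0,I_3)$. This gives the stated limit. By part 2, each fixed marginal quantile of $\cp$ differs from that of $\mathcal N(\hat\theta,\hat V)$ by $o_p(m^{-1/2})$. The coverage statement follows. \qed

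\section{Proofs of Theorem \ref{thm:dw} and Proposition \ref{prop:norm}}

Write $\varphi=1-f_c$, $t_0=v_0+s_0$ and $s_*=s_0-\Delta$. Sums and products over $k$ run over $S_c$.

\subsection{Reduction to one dimension}

Put $\rho=v/s$, $\hat N_k=\Nb P_k$ and $\hat N=\sum_kw_k\hat N_k$. Define
\[
H(\rho)=\sum_k\frac{w_k\hat N_k}{1+\hat N_k\rho},\qquad
Q(\rho)=\sum_{k}\sum_{j\in S_k}w_{jk}(y_{jk}-\bar y_k)^2+\min_\mu\sum_k\frac{w_k\hat N_k(\bar y_k-\mu)^2}{1+\hat N_k\rho},
\]
and let $\mu_\rho$ be the minimizer. The Gaussian integrals in \eqref{eq:dw} give a likelihood proportional to
\begin{equation}\label{eq:lik}
s^{-\hat N/2}\,v^{-\sum_k(w_k-1)/2}\prod_k(1+\hat N_k\rho)^{-1/2}\exp\Big\{-\frac{Q(\rho)+H(\rho)(\mu-\mu_\rho)^2}{2s}\Big\}.
\end{equation}
Put
\[
\nu_1=\sum_k(w_k-1)+2\alpha_1,\qquad \nu=\hat N+\nu_1+2\alpha_2-1,\qquad R(\rho)=Q(\rho)+2\beta_2+2\beta_1/\rho .
\]
Multiply \eqref{eq:lik} by the prior and by the Jacobian $s$ of the change from $v$ to $\rho$. This gives
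\begin{equation}\label{eq:cond}
\mu\mid s,\rho\sim\mathcal N\{\mu_\rho,s/H(\rho)\},\qquad s\mid\rho\sim\mathcal{IG}\{\nu/2,R(\rho)/2\}.
\end{equation}
The density of $\log\rho$ is proportional to $e^{-MF(\rho)/2}$, where
\begin{align*}
MF(\rho)&=\nu_1\log\rho+\Lambda(\rho)+\nu\log\{R(\rho)/\hat N\},\\
\Lambda(\rho)&=\log\{H(\rho)/\hat N\}+\sum_k\log(1+\hat N_k\rho).
\end{align*}
Since $(1+\max_k\hat N_k\rho)^{-1}\le H/\hat N\le1$, we have $0\le\Lambda(\rho)\le M\log(1+K^2\Nb\rho)$.

Let $\kappa_k=\hat N_k\rho/(1+\hat N_k\rho)$. We have $-1\le\rho H'/H\le0$ and $Q'(\rho)=-\rho^{-2}\sum_kw_k\kappa_k^2(\bar y_k-\mu_\rho)^2$. Hence, uniformly in $\rho$,
\begin{equation}\label{eq:der}
\rho F'(\rho)=\frac{\nu_1+\sum_k\kappa_k}{M}-\frac{\nu}{\rho R(\rho)}\Big[\A\{\kappa^2(\bar y-\mu_\rho)^2\}+\frac{2\beta_1}M\Big]+O(1/M).
\end{equation}

Put $\hat t=Q(0)/\hat N$ and $\hat s_*=Q(\infty)/\hat N$. By \eqref{eq:ht}, \eqref{eq:lln} and \eqref{eq:limits}, the following limits hold in probability:
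\begin{equation}\label{eq:stats}
\begin{gathered}
|S_c|/M\to f_c,\quad \A1\to1,\quad \A P\to1,\quad \hat\mu\to\mu_0,\quad \hat t\to t_0,\quad \hat s_*\to s_*,\\
\A\bar y\to\mu_0+b,\qquad \A(\bar y-\mu_0-b)^2\to v_* .
\end{gathered}
\end{equation}
By the subsequence criterion and bounded convergence, it suffices to treat a deterministic sequence of data sets satisfying \eqref{eq:stats}. Along such a sequence, $\nu_1/M\to\varphi$, $\hat N\sim M\Nb$ and $\nu\sim M(\Nb+\varphi)$. Also,
\begin{equation}\label{eq:Q}
\max\Big\{\hat s_*,\frac{\hat t}{1+K^2\Nb\rho}\Big\}\le\frac{Q(\rho)}{\hat N}\le\min\Big\{\hat t,\ \hat s_*+\frac{C}{\Nb\rho}\Big\}.
\end{equation}
The minimizer $\mu_\rho$ is the average of the $\bar y_k$ with weights $w_k\kappa_k$. The ratio of any two $\kappa_k$ is at most $K^4$, so $\mu_\rho$ is bounded uniformly in $\rho$.

We use two elementary principles.
\begin{description}
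\item[(P1)] Put $I(B)=-(2/M)\log\int_Be^{-MF/2}\,d\rho/\rho$. If $I(B)-I(B')\to\infty$ for some sets $B'$, then the pseudo posterior mass of $B$ tends to zero.
\item[(P2)] Restrict $\rho$ to an interval containing a point $\rho_M$. Suppose that for each $\varepsilon>0$ there is $c>0$ such that, on this interval and for large $M$, $\rho F'\le-c$ when $\rho\le e^{-\varepsilon}\rho_M$ and $\rho F'\ge c$ when $\rho\ge e^{\varepsilon}\rho_M$. Then $\rho/\rho_M$ concentrates at $1$ under the restricted law.
\end{description}
The first is immediate. For the second, take $\rho$ with $|\log(\rho/\rho_M)|>2\varepsilon$ and shift $\log\rho$ by $\varepsilon$ toward $\log\rho_M$. This multiplies the density by at least $e^{Mc\varepsilon/2}$. The set of such $\rho$ therefore has mass at most $2e^{-Mc\varepsilon/2}$.

\subsection{Below the threshold}

Let $\lambda<\lambda_c$, so that $\Nb=O(\log M)$. On $[1/M,2/M]$ we have $R/\hat N\le\hat t+C/\Nb$ and $\Lambda/M\to0$. Therefore
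\[
I([1/M,2/M])\le-\varphi\log M+\Nb\log t_0+o(\log M).
\]
For all $\rho$, $e^{-MF/2}\le\rho^{-\nu_1/2}\hat s_*^{-\nu/2}$. Integrating gives, for fixed $\chi\in(0,1)$,
\[
I([M^{-\chi},\infty))\ge-\chi\varphi\log M+\Nb\log s_*+o(\log M).
\]
The difference is at least $\{(1-\chi)\varphi-\lambda\log(t_0/s_*)+o(1)\}\log M$. This tends to infinity if $\chi$ is small. By (P1), we may restrict to $\rho\le M^{-\chi}$.

On this interval, $\max_k\kappa_k\to0$ and $\max_k\kappa_k^2/\rho\le K^4\Nb^2M^{-\chi}\to0$. Moreover, $\mu_\rho\to\mu_0$, $Q/\hat N\to t_0$ and $\nu/R=O(1)$. All these statements are uniform in $\rho$. Put $u=2\beta_1/(M\rho)$. Then $R/M=\{1+o(1)\}(\Nb t_0+u)$, and \eqref{eq:der} becomes
\[
\rho F'(\rho)=\varphi-\{1+o(1)\}\frac{(\Nb+\varphi)u}{\Nb t_0+u}+o(1).
\]
Now
\[
\frac{(\Nb+\varphi)u}{\Nb t_0+u}=\varphi+\frac{u-\varphi t_0}{t_0+u/\Nb}.
\]
The last fraction has the sign of $u-\varphi t_0$, and its absolute value is at least $|u-\varphi t_0|/(t_0+u)$. So (P2) applies with $\rho_M=2\beta_1/(M\varphi t_0)$, and $u$ concentrates at $\varphi t_0$.

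When $u\to\varphi t_0$, we have $R/\nu\to t_0$ and $H\to\infty$. By \eqref{eq:cond}, $(\mu,s)$ concentrates at $(\mu_0,t_0)$. Then $Mv=2\beta_1s/u$ concentrates at $2\beta_1/\varphi$. This proves part 1.

\subsection{Above the threshold}

Let $\lambda>\lambda_c$, so that $\Nb\to\infty$ and $\log M=O(\Nb)$. First note that $v_*>0$. Indeed, \eqref{eq:ht} gives $\Eb\{Pa(a+\bar\epsilon-b)\}=v_0$, and the Cauchy--Schwarz inequality then gives $v_*\ge v_0/K^4$.

By \eqref{eq:Q} and the bound on $\Lambda$,
\[
I([1,2])\le\Nb\log s_*+o(\Nb).
\]
Fix $\chi>0$, and put $t'=\hat t/(1+K^2\chi)$ and $q=2\beta_1/\hat N$. For $\rho\le\chi/\Nb$ we have $R/\hat N\ge t'+q/\rho$. Hence
\[
\int_0^{\chi/\Nb}e^{-MF/2}\frac{d\rho}\rho\le\int_0^\infty\rho^{-\nu_1/2}\Big(t'+\frac q\rho\Big)^{-\nu/2}\frac{d\rho}\rho
=\Big(\frac{t'}q\Big)^{\nu_1/2}(t')^{-\nu/2}\,\mathrm B\Big(\frac{\nu_1}2,\frac{\nu-\nu_1}2\Big).
\]
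The beta function is at most $1$ for large $M$, because both arguments exceed $1$. Thus
\[
I((0,\chi/\Nb])\ge\Nb\log\frac{t_0}{1+K^2\chi}-\varphi\log M+o(\Nb).
\]
The difference between the two bounds is $\Nb\{\log(t_0/s_*)-\varphi/\lambda-\log(1+K^2\chi)+o(1)\}$. This tends to infinity if $\chi$ is small. By (P1), we may restrict to $\rho\ge\chi/\Nb$.

On this interval, $\kappa_k\ge\chi/(K^2+\chi)$ and $R/\nu\le C$. Also $\A(\bar y-\mu_\rho)^2\ge\min_\mu\A(\bar y-\mu)^2\to v_*$. So \eqref{eq:der} gives $\rho F'\le2-c/\rho$. Choose a fixed $\rho_1\in(0,v_*/s_*)$ so small that $\rho F'\le-1$ on $[\chi/\Nb,\rho_1]$.

Uniformly on $\rho\ge\rho_1$, we have $\min_k\kappa_k\to1$, $\mu_\rho\to\mu_0+b$ and $R/\nu\to s_*$. Therefore
\[
\rho F'(\rho)\to1-\frac{v_*}{s_*\rho}
\]
uniformly there. By (P2), $\rho$ concentrates at $v_*/s_*$. Near this point $H\to\infty$, so \eqref{eq:cond} proves part 2.

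For part 3, parts 1 and 2 show that consistency requires $\lambda>\lambda_c$ and $\Delta=0$. Conversely, if $\Delta=0$, then $\Eb\bar\epsilon^{\,2}\le K^2\Eb(P\bar\epsilon^{\,2})\to0$. Hence $b=0$, $v_*=v_0$ and $\lambda_c=\varphi/\log(1+v_0/s_0)$, and part 2 gives consistency. \qed

\subsection{Normalized weights}

We prove Proposition~\ref{prop:norm}. Rescaling leaves $\hat\mu$, $\hat t$ and $\hat s_*$ unchanged, and their limits in \eqref{eq:stats} still hold. With $\hat m=|S_c|$, it makes $\hat N_k=n$ and $\sum_k(w_k-1)=0$. In terms of $u=s+nv$, the likelihood \eqref{eq:lik} is
\[
s^{-(n-1)\hat m/2}u^{-\hat m/2}\exp\Big[-\frac{n\hat m}2\Big\{\frac{\hat s_*}s+\frac{\hat t-\hat s_*+(\mu-\hat\mu)^2}u\Big\}\Big].
\]
Normalize this as a density of $(\mu,s,u)$ on $\mathbb R\times(0,\infty)^2$. Then $s$ and $u$ are independent inverse gamma variables, and $\mu\mid s,u\sim\mathcal N\{\hat\mu,u/(n\hat m)\}$. This law concentrates at $(\mu_0,s^\circ,n(t_0-s_*))$. At that point $v=(u-s)/n=t_0-s^\circ>0$. The prior density is bounded, and it is continuous and positive there, so multiplying by it preserves the concentration. \qed

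\section{Proofs for the Design Studies}

\subsection{Proof of Corollary \ref{cor:size}}

In each case $x_{\ell h}$ is a function of the sizes, and (D3) follows from the definition of a size-driven design. Take $\mathcal F_h=\sigma(a_h,\{z_{\ell h}\}_\ell)$. Given $\mathcal F_h$, the errors are independent with means $\gamma(z_{\ell h})$. So $\mathcal F_h$ is a frame, and
\[
g(x)=\mu_0+\E\{\gamma(z)\mid x\},\qquad \zeta=\gamma(z)-\E\{\gamma(z)\mid x\}.
\]
In case 1, $\zeta=0$ and $g=\mu_0$, which lies in $\mathcal G$ for large $m$.

In case 2, $\zeta=0$. A strictly monotone transformation preserves the number of steps of a step function, so we may take $x=z$. Step functions are dense in $L_2$ of the fixed law of $z$, which gives $\omega\to0$. Suppose $g$ has finitely many monotone pieces. Clip it to $[-L,L]$ and round it toward zero to a multiple of $CL/J$. For large $C$ the result lies in $\mathcal G$. The clipping error is at most $\|g-\tilde g\|_2=O(1/m)$. Hence $\omega=O(L^2/J^2)$.

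In case 3, $x=z/\bar z$, where $\bar z$ is the cluster mean of the sizes. Since $z$ is bounded away from $0$ and $\infty$, $\E(z-x\E z)^2=O(1/\Nb)$. Let $\gamma_1$ be any fixed Lipschitz function on $\mathbb R$, and put $f(x)=\mu_0+\gamma_1(x\E z)$. By orthogonality of conditional expectation,
\[
\eta^2+\|g-f\|_2^2=\E\{\gamma(z)-\gamma_1(x\E z)\}^2\le2\E\{\gamma(z)-\gamma_1(z)\}^2+O(1/\Nb).
\]
The variable $x$ lies in a fixed bounded interval, on which $f$ is within $O(1/J)$ of a member of $\mathcal G$. Thus
\[
\eta^2+\omega\le4\E\{\gamma(z)-\gamma_1(z)\}^2+O(\Nb^{-1}+J^{-2}).
\]
If $\gamma$ is Lipschitz, take $\gamma_1=\gamma$. In general, Lipschitz functions are dense in $L_2$, so $\eta^2+\omega\to0$ when $\Nb\to\infty$. The consistency statements follow from Theorem~\ref{thm:main}. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

Take $\mu=0$ and $N_h=\Nb$, and select each cluster with probability $m/M$. With $x$ constant, $g=0$ and $\omega=0$. We use the two-point bound. If two data laws are within $1/2$ in total variation and their values of $v$ differ by $d$, then under one of them $|\tilde v-v|\ge d/2$ with probability at least $1/4$. It suffices to give one such pair with $d=c_1m^{-1/2}$ and one with $d=\eta_0^2$.

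For the first pair, use simple random sampling within clusters. The trivial $\sigma$-field is a frame, so $\eta=0$. Compare $(v_0,s_0)$ with $(v_0+c_1m^{-1/2},s_0)$. Even if the sampled $a_k$ are revealed, the Kullback--Leibler divergence is at most $Cc_1^2$. Pinsker's inequality gives the required bound for small $c_1$.

For the second pair, let $\eta_0>0$. The first member uses simple random sampling with parameter $(v_0+\eta_0^2,s_0-\eta_0^2)$. The second has parameter $(v_0,s_0)$ and errors $\epsilon=z+e$, with independent $z\sim\mathcal N(0,\eta_0^2)$ and $e\sim\mathcal N(0,s_0-\eta_0^2)$. Sort each cluster by $z$, cut it into $\Nb/n$ consecutive blocks of size $n$, and select one block uniformly. The weights are the same as under simple random sampling. The $z$'s generate a frame with defect $\eta_0^2$.

Let $z^*$ be the value of $z$ for a uniformly chosen member of the selected block. Then $z^*\sim\mathcal N(0,\eta_0^2)$. By exchangeability, the set of sampled labels is uniform and independent of $z^*$. The expected range of $z$ in the selected block is at most
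\[
(n/\Nb)\,\E\big(\max_\ell z_\ell-\min_\ell z_\ell\big)\le C\sqrt{\log\Nb}/\Nb .
\]
Given $a_h$, the $z$'s and the block, the sampled responses are independent normals with means $a_h+z_j$ and variance $s_0-\eta_0^2\ge s_0/2$. Replacing every $z_j$ by $z^*$ therefore changes the law of the cluster's data by at most $C\sqrt{\log\Nb}/\Nb$ in total variation. After this replacement, the data have exactly the law of the first member, with random effect $a_h+z^*$. Summing over the $M$ clusters, the total variation distance is at most $1/2$ once $\Nb$ is large. \qed

\end{document}
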